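# A CORRECTOR-PREDICTOR INTERIOR-POINT ALGORITHM FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS WITH AN ITERATION BOUND INDEPENDENT OF THE ACCURACY AND THE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Illés, Povh, and Rigó gave a *corrector-predictor* (CP) *interior-point algorithm* (IPA) that finds an $\epsilon$-approximate solution of a $P_*(\kappa)$-*linear complementarity problem* (LCP) in $O((1+2\kappa)\sqrt n\log\frac{9n\mu^0}{8\epsilon})$ iterations. We keep their assumptions: a known bound $\kappa$ on the handicap and a well-centered, strictly feasible starting point. We give a deterministic CP IPA that finds an *exact* solution in
$$O\big(\sqrt{1+\kappa}\;n^2\log(n+\kappa+\chi^*)\big)$$
iterations, where $\chi^*$ is a scaling-invariant circuit imbalance measure of the matrix. The bound involves neither the right-hand side, nor the initial gap, nor an accuracy parameter. The data may be real, and strict complementarity is not assumed. An iteration takes $O(n^3\log(2+\kappa))$ operations in exact real arithmetic with extraction of roots. With one corrector per iteration, the cost is $O(n^3)$ and the bound holds with $1+\kappa$ in place of $\sqrt{1+\kappa}$. Both variants also satisfy the earlier bound for approximate solutions. For monotone problems, including linear and convex quadratic programs, the new bound is $O(n^2\log(n+\chi^*))$.

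**Key words.** corrector-predictor interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, finite termination, circuit imbalance

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

### 1.1. The linear complementarity problem

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $x,s\in\mathbb R^n$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{LCP}$$
Products, quotients, powers, and logarithms of vectors are taken componentwise. The all-ones vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $M$ is a $P_*(\kappa)$-matrix (Definition 2.1).

### 1.2. Motivation

The main theorem of Darvay, Illés, Povh, and Rigó [4, Theorem 5.9] states that their CP IPA reduces the complementarity gap from $n\mu^0$ to $\epsilon$ in
$$O\Big((1+2\kappa)\sqrt n\,\log\frac{9n\mu^0}{8\epsilon}\Big) \tag{1.1}$$
iterations. An exact solution can then be obtained by rounding [10], but the accuracy needed for rounding depends on $q$. Even for a fixed matrix, (1.1) therefore gives no uniform bound on the work needed to solve (LCP). Our aim is to remove this dependence.

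For linear programming (LP) this is done by crossing the nearly straight parts of the central path in single steps. An LCP may have no such parts. If $M=\operatorname{diag}(1,0)$ and $q=(0,1)^T$, the central path is
$$x_1=s_1=t,\qquad x_2=t^2,\qquad s_2=1,\qquad\text{where } t=\sqrt\mu.$$
The chord from $t=1$ to a small $t=\sigma$ contains a point where the ratio of the two complementarity products has order $1/\sigma$. Long steps that stay near the path must therefore be curved.

### 1.3. Related work

Kojima, Megiddo, Noma, and Yoshise [11] introduced $P_*(\kappa)$-matrices and gave IPAs whose iteration bounds are linear in $\kappa$. Väliaho [19] showed that these matrices, over all $\kappa$, are exactly the sufficient matrices. The handicap can be exponential in $n$ [5], while its logarithm is polynomial in the encoding length [6].

Ma, Végh, and Vladu [12] recently improved the dependence on $\kappa$. Their method reduces the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations. For an exact solution, this number is still multiplied by the encoding length of $(M,q)$.

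Bounds depending only on the constraint matrix go back to Tardos [18] for LP. They were extended to strictly convex quadratic programs in [9]. For rational data one can also shorten $q$ by the Diophantine preprocessing of Frank and Tardos [8], at a price governed by the subdeterminants of the matrix.

For LP with real data, the layered least squares IPA of Vavasis and Ye [20] needs $O(n^{3.5}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is a condition number of the constraint matrix. Monteiro and Tsuchiya [13] bounded the curvature integral of the central path in terms of the optimally rescaled number $\bar\chi^*$. Dadush, Huiberts, Natura, and Végh [3] obtained $O(n^{2.5}\log n\,\log(n+\bar\chi^*))$ iterations using circuit imbalances. Allamigeon et al. [1] bound the iteration count by the number of segments needed to follow the central path. These IPA analyses use the orthogonality of the primal and dual subspaces. We know of no earlier bound of this type for sufficient LCPs.

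Several ingredients below are borrowed.

- The three decay rates $1,\sqrt\mu,\mu$ and their detection from a predictor direction are familiar from the local analysis of degenerate LCPs [10, 14]. Arcs parametrized by $\sqrt\mu$ are used in [17].
- Points that are exactly centered but not feasible appear in log-domain methods [15].
- Our first corrector is the Newton step used in [12]. That paper also showed that centering need not cost a second factor $\sqrt{1+\kappa}$. Our argument for this is different.
- The termination test is a projection of the kind proposed by Ye [21].
- Our critical levels play the role of the crossover events of [20].

### 1.4. Our contribution

We give a CP IPA that stops with an exact solution after
$$O\big(\sqrt{1+\kappa}\;n(m+1)\log(n+\kappa+\chi^*)\big) \tag{1.2}$$
iterations, each with $O(\log(2+\kappa))$ correctors (Theorem 5.8). Here $m\le n$ is the smallest number of positive components of a solution, and $\chi^*$ is defined in subsection 2.2. The algorithm needs $\kappa$ and a starting point as in [4], but neither $m$ nor $\chi^*$. It also satisfies (1.1).

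We count arithmetic operations, comparisons, and extractions of $k$th roots of positive reals at unit cost. We make no claim about bit complexity.

The analysis rests on the following picture. Fix a solution and mark the magnitudes of its positive components. A pair $(x_i,s_i)$ follows one of the laws $(1,t^2)$, $(t,t)$, $(t^2,1)$, unless *both* of its members are close to marked magnitudes. Our predictor follows these laws, so its step length is limited only by the number of exceptional pairs. Since $x_i$ and $s_i$ are nearly monotone, a fixed pair meets at most $2m$ combinations of marked magnitudes, although there are about $m^2$ in total. Counting pair by pair gives the factor $n(m+1)$, with no additional factor $\sqrt n$.

Section 2 collects the properties of $P_*(\kappa)$-matrices that we need. Section 3 defines the steps, and section 4 states the algorithm. Section 5 contains the analysis. Special cases and open questions follow in sections 6 and 7.

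## 2. LCPs with $P_*(\kappa)$-matrices

### 2.1. Basic properties

DEFINITION 2.1 ([11]). *Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$-matrix if*
$$u^TMu\ge-4\kappa\sum_{i=1}^n\max\{u_i(Mu)_i,0\}\qquad\text{for all }u\in\mathbb R^n. \tag{2.1}$$
*The least such $\kappa$ is the handicap of $M$.*

We write $K=1+4\kappa$, $A=(-M\;\;I)$, and $z=(x,s)\in\mathbb R^{2n}$. Thus $z_i=x_i$ and $z_{n+i}=s_i$. The feasible set is $\mathcal F=\{z\ge0:Az=q\}$.

We use two facts from [11]. All principal minors of a $P_*(\kappa)$-matrix are nonnegative, and (LCP) has a solution if $\mathcal F$ contains a positive point.

For $y\in\mathbb R^n$ let $d_i=e^{y_i}$, $D=\operatorname{diag}(d)$, and $P(y)=(I+DMD)^{-1}$. The next two estimates are standard.

LEMMA 2.2. *For every $y$, the matrix $P(y)$ exists, $0\le P_{ii}(y)\le1$, and $\|P(y)\|\le\sqrt K$.*

*Proof.* Let $[T]$ be the principal minor of $M$ on the index set $T$, with $[\emptyset]=1$, and let $d_T=\prod_{k\in T}d_k$. Then
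$$\det(I+DMD)=\sum_Td_T^2\,[T]\ge1. \tag{2.2}$$
The entry $P_{ii}$ is the fraction of this sum contributed by the sets $T$ not containing $i$.

Let $u=Pg$ and $w=DMDu=g-u$. We have $u_iw_i\le g_i^2/4$, so (2.1) applied to $Du$ gives $u^Tw\ge-\kappa\|g\|^2$. Hence $\|u\|^2\le\|g\|^2-2u^Tw\le K\|g\|^2$. ∎

LEMMA 2.3. *If $z,z'\in\mathcal F$, then $x^Ts'+s^Tx'\le K(x^Ts+x'^Ts')$.*

*Proof.* We have $(x_i-x_i')(s_i-s_i')\le x_is_i+x_i's_i'$. By (2.1), $(x-x')^T(s-s')\ge-4\kappa(x^Ts+x'^Ts')$. Expanding the left-hand side gives the claim. ∎

### 2.2. Circuit imbalances and locality of the Newton system

A nonzero vector of $\ker A$ is *elementary* if its support is minimal among such vectors. Every $h\in\ker A$ has a *conformal decomposition* [16]: it is a sum of at most $2n$ elementary vectors, and each nonzero component of each summand has the sign of the corresponding component of $h$.

DEFINITION 2.4 (cf. [3, 7]). *The circuit imbalance $\chi(M)\ge1$ is the largest absolute value of a ratio of two nonzero components of an elementary vector of $\ker A$. We put*
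$$\chi^*=\chi^*(M)=\inf\{\chi(DMD):D\text{ positive diagonal}\}.$$

The next lemma says that two coordinates interact weakly unless $|y_i|$ and $|y_j|$ are close. The condition on minors in its proof is in the spirit of the order-two characterization of sufficiency by Cottle and Guu [2].

LEMMA 2.5. *For all $y$, $i$, and $j$,*
$$|P_{ij}(y)|\le\chi(M)\exp\big(-\big||y_i|-|y_j|\big|\big).$$

*Proof.* For $i=j$ use Lemma 2.2. Let $i\ne j$, and let $T$ range over the index sets containing neither $i$ nor $j$. Let $b_T$ be the minor of $M$ with rows $T+i$ and columns $T+j$. Put
$$c_T=[T+i+j]e^{y_i+y_j}+[T]e^{-y_i-y_j}+[T+i]e^{y_i-y_j}+[T+j]e^{y_j-y_i}.$$
Expand the cofactor of $I+DMD$ as in (2.2) and cancel $d_id_j$. This gives
$$P_{ij}(y)=\frac{\sum_T\pm d_T^2\,b_T}{\sum_Td_T^2\,c_T}, \tag{2.3}$$
with signs independent of $y$.

Fix $T$ with $b_T\ne0$. By Lemma 2.2, the absolute value of the numerator is at most $\sqrt K$ times the denominator. Divide this inequality by $d_T^2$. Let $d_k\to\infty$ for $k\in T$ and $d_k\to0$ for the other $k\ne i,j$. We obtain $|b_T|\le\sqrt K\,c_T$ for all $y_i,y_j$.

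The quantities $y_i+y_j$ and $y_i-y_j$ vary independently, so the infimum of $c_T$ is
$$2\sqrt{[T+i+j][T]}+2\sqrt{[T+i][T+j]}.$$
At least one of these two products is therefore positive.

Up to sign, $b_T$ is the determinant of a basis of $A$ containing the columns of both $x_j$ and $s_j$, and of neither $x_i$ nor $s_i$. Each of the four principal minors in $c_T$ is, up to sign, the determinant obtained by exchanging one column of this basis. By Cramer's rule, the ratio of the determinants of two adjacent bases is, up to sign, a ratio of components of an elementary vector. So each nonzero minor in $c_T$ is at least $|b_T|/\chi(M)$. It follows that
$$c_T\ge\frac{|b_T|}{\chi(M)}\exp\big(\min\{|y_i+y_j|,|y_i-y_j|\}\big)=\frac{|b_T|}{\chi(M)}\exp\big(\big||y_i|-|y_j|\big|\big).$$
This also holds when $b_T=0$. Substituting into (2.3) proves the lemma. ∎

## 3. Determining the search directions

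We parametrize the central path by $t=\sqrt\mu$. For $x>0$ and $t>0$ let
$$\rho(x,t)=\mathbf e-\frac{x(Mx+q)}{t^2}.$$
The iterates lie in the neighborhood
$$\mathcal N=\{(x,t):x>0,\ t>0,\ \|\rho(x,t)\|\le\beta\},\qquad\beta=\frac{1}{1000K}.$$
For $(x,t)\in\mathcal N$, the point $z=(x,Mx+q)$ is strictly feasible.

### 3.1. The predictor arc

Let $(x,t)\in\mathcal N$, $y=\log(x/t)$, and
$$p=2P(y)\mathbf e.$$
On the central path, $p$ is the derivative of $\log x$ with respect to $\log t$. For $i\le n$, let $\nu_i$ be an element of $\{0,1,2\}$ nearest to $p_i$, the smaller one in a tie. Put $\nu_{n+i}=2-\nu_i$. The *predictor arc* is
$$\hat z(\sigma)=(\hat x,\hat s)=\sigma^{\nu}\,(x,\;t^2/x),\qquad\hat t=\sigma t,\qquad0<\sigma\le1.$$

Its points satisfy $\hat x\hat s=\hat t^2\mathbf e$, but need not be feasible. A vector $r=(r_x,r_s)$ is a *displacement* at $\sigma$ if
$$A\big(\hat z(\sigma)(\mathbf e+r)\big)=q.$$
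Let $\psi(\sigma)$ be the least norm of a displacement at $\sigma$.

With $\tilde\rho=(0,\rho(x,t))$ we have $z=\hat z(1)(\mathbf e-\tilde\rho)$. Hence, if $Az^+=q$ and $z^+=\sigma^\nu z(\mathbf e+r')$, then
$$r=r'(\mathbf e-\tilde\rho)-\tilde\rho \tag{3.1}$$
is a displacement at $\sigma$. In particular, $\psi(1)\le\beta$.

### 3.2. The corrector

Fix $\sigma$. Put $\hat X=\operatorname{diag}(\hat x)$ and $\bar M=\hat XM\hat X/\hat t^2$. For $u>-\mathbf e$ define
$$\Omega(u)=\operatorname{diag}(\mathbf e+u)^{-1},\qquad G(u)=(\Omega(u)+\bar M)^{-1},\qquad f(u)=G(u)\,\rho(\hat x,\hat t).$$
The inverse exists because
$$G(u)=\Omega^{-1/2}P(y')\,\Omega^{-1/2},\qquad y'=\log(\hat x/\hat t)+\tfrac12\log(\mathbf e+u). \tag{3.2}$$

Let $u'=f(u)$ and $x'=\hat x(\mathbf e+u')$. Then $\hat x(Mx'+q)/\hat t^2=\mathbf e-u'/(\mathbf e+u)$, and therefore
$$\rho(x',\hat t)=\frac{u'(u'-u)}{\mathbf e+u}. \tag{3.3}$$

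The procedure CORRECT$(\sigma)$ starts from $u^0=0$ and computes $u^k=f(u^{k-1})$ for $k=1,\dots,J$, where $J\ge1$ is a parameter. It fails at once if $\|u^k\|_\infty>1/4$. Otherwise it returns the first pair $(\hat x(\mathbf e+u^k),\hat t)$ that lies in $\mathcal N$, and it fails if there is none. Its first step is a Newton step for $Mx+q=\hat t^2/x$. The later steps are secant steps.

### 3.3. The termination test and the long step

Let $B=\{a:\nu_a=0\}$. The *termination test* solves the least squares problem
$$\min\big\{\|z'_B/\hat z_B(1)-\mathbf e\|:\ Az'=q,\ z'_a=0\text{ for }a\notin B\big\}. \tag{3.4}$$
It succeeds if (3.4) is feasible and its minimizer is nonnegative. The set $B$ contains at most one index of each pair $\{i,n+i\}$, so the minimizer then solves (LCP).

To define the long step, put
$$H(\sigma)=A\operatorname{diag}(\hat z(\sigma))^2A^T,\qquad c(\sigma)=q-A\hat z(\sigma).$$
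For $\sigma>0$ the matrix $H$ is positive definite and $\psi^2=c^TH^{-1}c$. Consider the polynomial
$$\pi(\sigma)=\sum_k\pi_k\sigma^k=\det\begin{pmatrix}H&c\\c^T&4\beta^2\end{pmatrix}=(4\beta^2-\psi(\sigma)^2)\det H. \tag{3.5}$$
Its degree is at most $N=4n+4$, and $\pi(1)>0$. The *candidates* are $1$ and the numbers $N|\pi_k/\pi_l|^{1/(l-k)}$ with $k\ne l$ and $\pi_k\pi_l\ne0$. Let $\sigma_{\rm long}$ be the smallest candidate at which $\pi\ge0$.

LEMMA 3.1. *The termination test and $\sigma_{\rm long}$ can be computed in $O(n^3)$ operations. Moreover:*

1. *If $\psi\le2\beta$ on $(0,1]$, the test succeeds.*
2. *If the test fails and $\psi\le2\beta$ on $[\sigma_1,1]$, where $0<\sigma_1\le1$, then $\sigma_{\rm long}\le N^2\sigma_1$.*

*Proof.* Problem (3.4) is solved by Gaussian elimination. Substitute $\sigma=1+\xi$ in the matrix of (3.5). The result is a matrix polynomial of degree at most four with nonsingular constant term. Its determinant is $\pi(1)$ times the reversed characteristic polynomial of a block companion matrix of order $N$. Reduction to Hessenberg form yields this polynomial in $O(n^3)$ operations. There are $O(n^2)$ candidates, and each is tested in $O(n)$ operations.

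For part 1, take displacements of norm at most $2\beta$ and let $\sigma\to0$. A limit point of $\hat z(\sigma)(\mathbf e+r)$ is feasible in (3.4) with value at most $2\beta<1$. The minimizer is therefore nonnegative.

For part 2, let $\sigma_0=\inf\{\sigma>0:\pi\ge0\text{ on }[\sigma,1]\}$. Then $\sigma_0\le\sigma_1$. By part 1, $\sigma_0>0$, so $\pi(\sigma_0)=0$. Let $\pi_k\sigma_0^k$ be a term of largest absolute value. Since the terms sum to zero, some other term $\pi_l\sigma_0^l$ has absolute value at least $1/N$ times as large. The candidate defined by $k,l$ thus lies in $[\sigma_0,N^2\sigma_0]$. If it is at most $1$, then $\pi\ge0$ there. Otherwise $\sigma_{\rm long}\le1\le N^2\sigma_0$. ∎

## 4. A finitely terminating CP IPA for sufficient LCPs

**Algorithm 4.1.**

```
Input: M, q, κ, an integer J ≥ 1, and (x, t) = (x⁰, t⁰) in 𝒩.

repeat                                             (one phase)
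    t̄ := t;  θ := 1/2
    while t > t̄/2 do                               (short steps)
        compute the predictor arc at (x, t)
        if CORRECT(1 − θ) succeeds
            then replace (x, t) by its output
            else θ := θ/2
    end
    compute the predictor arc at (x, t)             (long step)
    if the termination test succeeds
        then return the minimizer of (3.4)
    replace (x, t) by the output of CORRECT(σ_long)
end
```

An *iteration* is one attempted short step, successful or not, or one long step together with its termination test. It takes $O(Jn^3)$ operations.

*Remark 4.2 (starting points).* Put $t=\sqrt{\mu^0}$ and $v=\sqrt{x^0s^0}/t$. The starting points of [4, Theorem 5.9] satisfy $\|\mathbf e-v\|\le1/(K+2)$ by [4, (5.7)]. Hence $\delta=\|\rho\|\le7/(3(K+2))$, which gives $K\delta\le7/3$ and $\sqrt K\delta\le5/6$.

Consider the damped step $x^+=x(\mathbf e+u)$ with $u=\alpha P(y)\rho$ and $\alpha=1/28$. Here $\|u\|\le5\alpha/6$, so $x^+>0$. Direct substitution gives $\rho^+=u^2+(1-\alpha)\rho(\mathbf e+u)$. Therefore
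$$\|\rho^+\|\le\big(1-\tfrac16\alpha+\tfrac73\alpha^2\big)\delta=\tfrac{335}{336}\delta.$$
An absolute constant number of such steps reaches $\mathcal N$. Our results thus apply to every starting point allowed in [4].

*Remark 4.3 (scaling invariance).* Let $D$ be positive diagonal, and replace $(M,q,x^0)$ by $(DMD,Dq,D^{-1}x^0)$. The $P_*(\kappa)$-property, $\rho$, $p$, $\nu$, $f$, $\psi$, and the outcome of the termination test are unchanged. The polynomial $\pi$ is multiplied by $(\det D)^2$. The algorithm therefore makes the same decisions. From now on we may assume that $\chi:=\chi(M)\le2\chi^*$.

## 5. Analysis of the CP IPA

### 5.1. The corrector step

Let $r$ be a displacement at $\sigma$. Multiplying its defining equation by $\hat x/\hat t^2$ gives $\rho(\hat x,\hat t)=\bar Mr_x-r_s$. Hence
$$f(u)=r_x-G(u)\big(\Omega(u)r_x+r_s\big). \tag{5.1}$$
If $\|u\|_\infty\le1/2$, then $\|\Omega\|\le2$, and $\|G\|\le\frac32\sqrt K$ by (3.2). For any vector $r$, the right-hand side of (5.1) then has norm at most
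$$\big(1+\tfrac32\sqrt{5K}\big)\|r\|\le5\sqrt K\,\|r\|. \tag{5.2}$$

Part 2 of the next lemma allows a larger displacement when the correction is concentrated on few coordinates.

LEMMA 5.1. *Let $r$ be a displacement at $\sigma$.*

1. *If $\|r\|\le6\beta$, then* CORRECT$(\sigma)$ *succeeds in one step.*
2. *Let $J\ge2+\log_2K$ and $S\subseteq\{1,\dots,n\}$. Suppose that*
$$\sqrt{K(|S|+1)}\,\|r\|\le\frac1{160},\qquad|f_j(u)|\le\frac1{12\sqrt K}\quad\text{for all }j\notin S,\ \|u\|_\infty\le\tfrac14. \tag{5.3}$$
*Then* CORRECT$(\sigma)$ *succeeds.*

*Proof.* In part 1, (5.2) gives $\|u^1\|\le30\sqrt K\beta<1/4$. By (3.3), the new residual has norm at most $900K\beta^2\le\beta$.

For part 2, put $\Phi=5\sqrt K\|r\|\le1/32$, and let $Q=\{u:\|u\|_\infty\le1/4\}$. By (5.2), $f$ maps $Q$ into itself. At $u\in Q$, its Jacobian is $G\,\Omega^2\operatorname{diag}(f)$.

Let $G_j$ be the $j$th column of $G$, and let $\omega=\Omega_{jj}\in[4/5,4/3]$. Let $\tilde u$ be $u$ with its $j$th component replaced by $-1/2$. This raises $\Omega_{jj}$ to $2$. The Sherman–Morrison formula gives
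$$f(u)-f(\tilde u)=\frac{2-\omega}{1+(2-\omega)G_{jj}}\,f_j(u)\,G_j.$$
By (3.2) and Lemma 2.2, $0\le G_{jj}\le1/\omega$. So the scalar fraction is at least $\omega(2-\omega)/2\ge4/9$. The left-hand side has norm at most $2\Phi$. Every column of the Jacobian therefore has norm at most $\frac{16}9\cdot\frac94\cdot2\Phi=8\Phi$.

The columns indexed by $S$ form a matrix of norm at most $8\Phi\sqrt{|S|}\le1/4$. The other columns form a matrix of norm at most
$$\tfrac54\sqrt K\cdot\tfrac{16}9\cdot\frac1{12\sqrt K}<\tfrac14.$$
Thus $f$ is $\frac12$-Lipschitz on $Q$, and $\|u^k-u^{k-1}\|\le2^{1-k}/32$. By (3.3), the $k$th residual has norm at most $2^{-k}/384$. This is below $\beta$ once $k\ge2+\log_2K$. ∎

Since $\psi(\sigma_{\rm long})\le2\beta$, the corrector of a long step always succeeds.

### 5.2. Technical lemmas

The objects in this subsection occur only in the analysis. Fix a solution $z^*$ with the smallest number $m$ of positive components. Put
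$$V=\{\log z_a^*:z_a^*>0\},\qquad\Delta(\lambda)=\operatorname{dist}(\lambda,V),$$
$$L=\log(10^5n^2K\chi),\qquad\eta=6ne^{-L}.$$
If $V$ is empty, then $\Delta\equiv\infty$. The choice of $L$ ensures that
$$5\eta\sqrt{2n}\le\beta,\qquad3n\chi\eta\le10^{-3}. \tag{5.4}$$

Let $(x,t)\in\mathcal N$, and let $z,y,p,\nu$ be as in subsection 3.1. With $\tau=\log t$, define the *levels*
$$\lambda_i=\tau+y_i,\qquad\lambda_{n+i}=\tau-y_i.$$
Then $\frac12e^{\lambda_a}\le z_a\le2e^{\lambda_a}$ for all $a$. Since $x_is_i/t^2\in[1-\beta,1+\beta]$, Lemma 2.3 gives
$$z'\le3Kn\,z\qquad\text{for all }z'\in\mathcal F\text{ with }x'^Ts'\le(1+\beta)nt^2. \tag{5.5}$$
This applies to $z^*$ and to every later iterate.

Take a conformal decomposition $z-z^*=\sum_lg^l$, and put $\gamma_l=\log\|g^l\|_\infty$. By conformality and (5.5), $|g_a^l|\le|z_a-z_a^*|\le3Knz_a$. The definition of $\chi$ now yields
$$g_a^l\ne0\ \Longrightarrow\ \gamma_l\le\lambda_a+L,\qquad\text{and also}\qquad z_a^*\le e^{\lambda_a+L}. \tag{5.6}$$

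Call $F:\mathbb R\to[0,1]$ a *cutoff* if $F(\lambda)=0$ whenever $\Delta(\lambda)\le2L$. The next lemma turns a cutoff into a vector of $\ker A$.

LEMMA 5.2. *Let $F$ be a cutoff, and let $h=\sum_lF(\gamma_l)g^l$. Then $|h_a|\le z_a$ for all $a$. If $F$ is constant on $[\lambda_a-L,\lambda_a+L]$, then $|h_a/z_a-F(\lambda_a)|\le\eta$.*

*Proof.* By (5.6), a summand with $g_a^l\ne0$ has either $|\gamma_l-\lambda_a|\le L$ or $\gamma_l<\lambda_a-L$. Over the summands of the second kind, $\sum|g_a^l|\le4ne^{-L}z_a$.

If $\Delta(\lambda_a)\le L$, then $F$ vanishes on $[\lambda_a-L,\lambda_a+L]$. So $|h_a|\le\eta z_a$, and both claims follow.

If $\Delta(\lambda_a)>L$, then (5.6) forces $z_a^*<e^{\lambda_a-L}\le2e^{-L}z_a$. All $g_a^l$ are then nonnegative, so $0\le h_a\le z_a$. Moreover,
$$h_a-F(\lambda_a)z_a=\sum_l\big(F(\gamma_l)-F(\lambda_a)\big)g_a^l-F(\lambda_a)z_a^*.$$
When $F$ is constant on the stated interval, this has absolute value at most $(4n+2)e^{-L}z_a\le\eta z_a$. ∎

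Let $U_a=[\lambda_a-2L,\lambda_a+2L]$.

LEMMA 5.3. *If some cutoff equals a constant $c$ on $U_i$ and equals $1-c$ on $U_{n+i}$, then $|p_i-2c|<1/2$.*

*Proof.* Let $h=(h_x,h_s)$ be given by Lemma 5.2, and write $P=P(y)$. Put
$$u=h_x/x,\qquad w=xh_s/t^2=(\mathbf e-\rho)h_s/s.$$
Since $h_s=Mh_x$, we have $u=P(u+w)$. Therefore
$$\tfrac12p-u=P\zeta+P(\rho h_s/s),\qquad\zeta=\mathbf e-h_x/x-h_s/s.$$
The last term has norm at most $\sqrt K\beta\le10^{-3}$.

If $\big||y_j|-|y_i|\big|\le L$, the two levels of pair $j$ lie within $L$ of the two levels of pair $i$, in some order. Lemma 5.2 then gives $|\zeta_j|\le2\eta$. For every other $j$ we have $|\zeta_j|\le3$. By Lemma 2.5, $|P_{ij}\zeta_j|\le2\chi\eta$ in both cases. Since also $|u_i-c|\le\eta$, we obtain
$$\big|\tfrac12p_i-c\big|\le3n\chi\eta+10^{-3}<\tfrac14.\qquad∎$$

For $i\le n$ define
$$\alpha_i=\max\{\Delta(\lambda_i),\Delta(\lambda_{n+i})\}=\max\{\Delta(\tau+|y_i|),\Delta(\tau-|y_i|)\}.$$
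When $V\ne\emptyset$, the second expression shows that
$$|\alpha_i-\alpha_j|\le\big||y_i|-|y_j|\big|. \tag{5.7}$$
Pair $i$ is *quiet* if $\alpha_i>16L$. Define
$$E(\lambda)=\begin{cases}0&\text{if }\Delta(\lambda)\le6L,\\1&\text{if }\Delta(\lambda)>6L\text{ and }|\lambda-\tau|\le4L,\\2&\text{otherwise.}\end{cases}$$
On quiet pairs, this function gives the exponents computed by the algorithm.

LEMMA 5.4. *Let pair $i$ be quiet, and let $a\in\{i,n+i\}$. Then $E=\nu_a$ on $U_a$. If $\nu_a=1$, then $|\lambda_a-\tau|\le2L$. If $\nu_a=2$, then $|\lambda_a-(2\tau-v)|\le4L$ for some $v\in V$.*

*Proof.* Suppose that $\Delta(\lambda_i)>4L$, $\Delta(\lambda_{n+i})>4L$, and $|y_i|>2L$. Then $U_i$ and $U_{n+i}$ are disjoint, and the indicator function of each is a cutoff. Lemma 5.3 gives both $|p_i-2|<1/2$ and $|p_i|<1/2$, which is impossible. Two cases remain.

*Case 1: one level of the pair is within $4L$ of some $v\in V$.* On its interval $U$ we have $E=0$. The other level is within $4L$ of $2\tau-v$, and it has $\Delta>16L$ because the pair is quiet. The two levels thus differ by more than $12L$, so $|y_i|>6L$. Hence $E=2$ on the interval of the other level.

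*Case 2: $|y_i|\le2L$.* Every point of $U_i\cup U_{n+i}$ lies within $4L$ of $\tau$. It also lies within $6L$ of a level with $\Delta>16L$. Hence $E=1$ on both intervals.

In either case, Lemma 5.3 applied to the cutoff $E/2$ shows that $\nu_i=E(\lambda_i)$. Then also $\nu_{n+i}=E(\lambda_{n+i})$. ∎

### 5.3. The predictor step

Call pair $i$ *active* if $\alpha_i\le17L$, and let $S$ be the set of active pairs. Every pair that is not quiet is active. For $k\ge1$ put
$$W(k)=\begin{cases}\min\{K\sqrt k,\ \sqrt K\,k\}&\text{if }J\ge2+\log_2K,\\K\sqrt k&\text{otherwise.}\end{cases}$$

LEMMA 5.5. *If $0<\theta\le10^{-4}/W(|S|+1)$, then* CORRECT$(1-\theta)$ *succeeds.*

*Proof.* Put $\sigma=1-\theta$ and $k=|S|+1$. The function $F=(1-\sigma^E)/(2\theta)$ is a cutoff. Let $h$ be given by Lemma 5.2, and write
$$z^+=z-2\theta h=\sigma^\nu z(\mathbf e+r'),\qquad r_a'=\sigma^{-\nu_a}\big(1-\sigma^{\nu_a}-2\theta h_a/z_a\big).$$
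Since $\sigma\ge1/2$, we have $|r_a'|\le16\theta$ for all $a$. On quiet pairs, Lemmas 5.2 and 5.4 give $|r_a'|\le4\eta$.

By (3.1) and (5.4), there is thus a displacement $r=r^{(1)}+r^{(2)}$ with the following properties. The vector $r^{(1)}$ vanishes on quiet pairs, $\|r^{(1)}\|_\infty\le17\theta$, and $\|r^{(2)}\|\le2\beta$. In particular,
$$\|r\|\le25\theta\sqrt k+2\beta. \tag{5.8}$$

If $W(k)=K\sqrt k$, then $\|r\|\le4.5\beta$, and part 1 of Lemma 5.1 applies.

Otherwise $J\ge2+\log_2K$, $k<K$, and $W(k)=\sqrt K\,k$. We verify (5.3). By (5.8),
$$\sqrt{Kk}\,\|r\|\le0.0025+0.002<\tfrac1{160}.$$

Let $j\notin S$ and $\|u\|_\infty\le1/4$. By (5.2), the contribution of $r^{(2)}$ to $f_j(u)$ in (5.1) is at most $10\sqrt K\beta=0.01/\sqrt K$ in absolute value.

If pair $i$ is not quiet, then $\alpha_j-\alpha_i>L$. The vector $y'$ in (3.2) satisfies $\|y'-y\|_\infty\le1$. So (5.7) and Lemma 2.5 give
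$$|G_{ji}(u)|\le\tfrac54\chi e^{2-L}\le10\chi e^{-L}.$$
The vector $\Omega r_x^{(1)}+r_s^{(1)}$ is supported on such indices $i$, and its components are at most $20$ in absolute value. Also, $r^{(1)}$ vanishes on pair $j$. The contribution of $r^{(1)}$ is therefore at most $200n\chi e^{-L}\le0.002/\sqrt K$.

Thus (5.3) holds, and part 2 of Lemma 5.1 applies. ∎

We turn to long steps. The set of *critical levels* is
$$\mathcal C=\{(v+v')/2:v,v'\in V\},\qquad|\mathcal C|\le m^2.$$

LEMMA 5.6. *Let $0<\sigma\le1$ and $\hat\tau=\tau+\log\sigma$. If the interval $[\hat\tau,\tau]$ has distance more than $20L$ from $\mathcal C$, then $\psi(\sigma)\le2\beta$.*

*Proof.* Since $\tau=(\lambda_i+\lambda_{n+i})/2$, we have $\operatorname{dist}(\tau,\mathcal C)\le\alpha_i$. So all pairs are quiet. Put
$$z^+=z^*+\sum_l\sigma^{E(\gamma_l)}g^l.$$
Then $Az^+=q$, and for every $a$,
$$z_a^+-\sigma^{\nu_a}z_a=(1-\sigma^{\nu_a})z_a^*+\sum_l\big(\sigma^{E(\gamma_l)}-\sigma^{\nu_a}\big)g_a^l. \tag{5.9}$$
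We claim that each term on the right has absolute value at most $\sigma^{\nu_a}e^{\lambda_a-L}$.

Consider a nonzero term. Let $\gamma=\gamma_l$ for a term of the sum. For the first term let $\gamma=\log z_a^*$, so that $E(\gamma)=0$. In either case the absolute value of the term is at most $|\sigma^{E(\gamma)}-\sigma^{\nu_a}|e^\gamma$, and $E(\gamma)\ne\nu_a$. By Lemma 5.4, $\gamma\notin U_a$. Together with (5.6), this gives
$$\gamma<\lambda_a-2L. \tag{5.10}$$
If $E(\gamma)>\nu_a$, the claim follows immediately.

Suppose that $E(\gamma)<\nu_a$. Consider the affine functions
$$\xi\mapsto v,\qquad\xi\mapsto\xi,\qquad\xi\mapsto2\xi-v\qquad(v\in V).$$
Any two of them with different slopes meet at a point of $\mathcal C$. Since $E(\gamma)\in\{0,1\}$, one of them, $\ell_1$, has slope $E(\gamma)$ and $|\ell_1(\tau)-\gamma|\le6L$. By Lemma 5.4, another one, $\ell_2$, has slope $\nu_a$ and $|\ell_2(\tau)-\lambda_a|\le4L$.

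The difference $\ell_2-\ell_1$ has slope at least $1$ and vanishes at a critical level. Hence its absolute value exceeds $20L$ on $[\hat\tau,\tau]$. By (5.10), its value at $\tau$ exceeds $-8L$. It is therefore positive on the whole interval, and
$$(\lambda_a+\nu_a\log\sigma)-(\gamma+E(\gamma)\log\sigma)\ge(\ell_2-\ell_1)(\hat\tau)-10L>L.$$
This proves the claim.

There are at most $2n+1$ terms in (5.9). So $z^+=\sigma^\nu z(\mathbf e+r')$ with $\|r'\|_\infty\le\eta$. By (3.1) and (5.4), $\psi(\sigma)\le2\beta$. ∎

### 5.4. Counting phases and active pairs

Since $|S|\le n$, Lemma 5.5 keeps $\theta$ bounded away from zero. Every phase is therefore finite. Let $k_j$ be the largest value of $|S|+1$ over the iterates from which a short step is attempted in phase $j$.

LEMMA 5.7. *The algorithm stops after $O((m^2+1)L)$ phases, and*
$$\sum_jk_j=O(n(m+1)L).$$

*Proof.* Let $\tau_j$ be the value of $\log t$ at the termination test of phase $j$. Then $\tau_{j+1}\le\tau_j-\log2$. So only $O(|\mathcal C|L)$ phases have $\operatorname{dist}(\tau_j,\mathcal C)\le22L$.

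Consider any other phase. If no critical level lies below $\tau_j$, Lemmas 5.6 and 3.1 show that the test succeeds. Otherwise let $c$ be the largest critical level below $\tau_j$. Lemma 5.6 applies to all $\sigma\le1$ with $\tau_j+\log\sigma\ge c+21L$. By Lemma 3.1, the algorithm either stops or reaches
$$\log t\le c+21L+2\log N\le c+22L.$$
Each component of $\mathbb R\setminus\mathcal C$ thus contains at most one such $\tau_j$. This proves the first assertion.

For the second, fix a pair $i$. We may assume $m\ge1$, since otherwise no pair is ever active. For $a\in\{i,n+i\}$, let $\underline\lambda_a$ be the smallest value of $\lambda_a$ over the iterates so far. By (5.5),
$$\underline\lambda_a\le\lambda_a\le\underline\lambda_a+L.$$
Let $v_a$ be the element of $V$ nearest to $\underline\lambda_a$, the smaller one in a tie. Both $v_i$ and $v_{n+i}$ are nonincreasing during the algorithm. So $(v_i,v_{n+i})$ takes at most $2m-1$ values.

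Whenever pair $i$ is active, $\Delta(\underline\lambda_a)\le18L$ and hence $|\lambda_a-v_a|\le19L$ for both indices $a$. Averaging gives
$$\Big|\log t-\frac{v_i+v_{n+i}}2\Big|\le19L.$$
Thus pair $i$ is active only while $\log t$ lies in one of at most $2m-1$ intervals of length $38L$.

The short steps of a phase start from values $t\in(\bar t/2,\bar t]$, and these ranges are disjoint for different phases. So pair $i$ contributes to $k_j$ in $O(mL)$ phases. Summing over $i$ and adding one for each phase gives
$$\sum_jk_j=O\big(nmL+(m^2+1)L\big)=O(n(m+1)L).\qquad∎$$

### 5.5. Complexity bound

THEOREM 5.8. *Let $M\in\mathbb R^{n\times n}$ be a $P_*(\kappa)$-matrix with $\kappa$ known, let $q\in\mathbb R^n$, and let $(x^0,t^0)\in\mathcal N$. Let $m\le n$ be the smallest number of positive components of a solution of* (LCP). *Put*
$$\mu^0=(t^0)^2,\qquad\Lambda=\log(n+\kappa+\chi^*(M)).$$
*Then Algorithm 4.1 is well defined, and its iterates are strictly feasible. Each iteration takes $O(Jn^3)$ arithmetic operations, comparisons, and root extractions. Moreover:*

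1. *For every $J\ge1$, it returns an exact solution after $O\big((1+\kappa)\,n(m+1)\Lambda\big)$ iterations.*
2. *For $J=2+\lceil\log_2(1+4\kappa)\rceil$, it returns an exact solution after*
$$O\big(\sqrt{1+\kappa}\;n(m+1)\Lambda\big)=O\big(\sqrt{1+\kappa}\;n^2\Lambda\big)$$
*iterations.*
3. *For every $J\ge1$ and $0<\epsilon\le n\mu^0$, it reaches a feasible point with $x^Ts\le\epsilon$ after*
$$O\Big((1+\kappa)\sqrt n\,\log\frac{2n\mu^0}{\epsilon}\Big)$$
*iterations.*

*All implied constants are absolute.*

*Proof.* Lemmas 3.1 and 5.1 show that the steps are well defined and have the stated cost. Every accepted iterate lies in $\mathcal N$.

In phase $j$, put $\theta_j=10^{-4}/W(k_j)$. By Lemma 5.5, every attempt with $\theta\le\theta_j$ succeeds. So $\theta>\theta_j/2$ throughout the phase. There are at most $\log_2(1/\theta_j)$ failed attempts and at most $1+(2\log2)/\theta_j$ successful ones. The phase therefore has $O(W(k_j))$ iterations.

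We always have $W(k)\le Kk$. For the value of $J$ in part 2, we have $W(k)\le\sqrt K\,k$. By Remark 4.3, $L=O(\Lambda)$. Parts 1 and 2 now follow from Lemma 5.7.

After $j$ phases, the algorithm has either returned a solution or reached a gap of at most $(1+\beta)n\mu^04^{-j}$. Since $W(k_j)\le K\sqrt{n+1}$, part 3 follows. ∎

## 6. Special cases

In this section we assume a starting point as in Theorem 5.8 or Remark 4.2.

**Monotone LCPs.** For $\kappa=0$ and $J=1$, the algorithm finds an exact solution in $O(n^2\log(n+\chi^*))$ iterations, each of cost $O(n^3)$. This covers the optimality conditions of convex quadratic programs. The bound is independent of their linear cost vector and right-hand side.

**Linear programs.** The program $\min\{c^T\xi:R\xi\ge b,\ \xi\ge0\}$ and its dual form an LCP with
$$M=\begin{pmatrix}0&-R^T\\R&0\end{pmatrix}.$$
After a permutation of the coordinates, $\ker A$ is the product of $\ker(-R\;\;I)$ and its orthogonal complement. A subspace and its orthogonal complement have the same circuit imbalance [3, 7]. The scalings $DMD$ realize all positive coordinate scalings of $\ker(-R\;\;I)$. Thus $\chi^*$ is the optimal circuit imbalance of [3], which is at most $\bar\chi^*$.

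Our bound is then $O(n^2\log(n+\bar\chi^*))$, which is smaller than the iteration bound of [3] by a factor $\sqrt n\log n$. Unlike that algorithm, our long step extracts roots of higher order.

**Integer matrices.** If $M$ is integral, Cramer's rule bounds $\chi^*$ by the larger of $1$ and the maximum absolute subdeterminant of $M$. For a totally unimodular $P_*(\kappa)$-matrix and any real $q$, part 2 of Theorem 5.8 gives $O(\sqrt{1+\kappa}\,n^2\log(n+\kappa+1))$ iterations.

## 7. Conclusions and future research

Under the assumptions of [4, Theorem 5.9], a $P_*(\kappa)$-LCP can be solved exactly in a number of interior-point iterations bounded in terms of $M$ and $\kappa$ alone. The algorithm retains the bound (1.1), and the new bound is the smaller one once $\log(n\mu^0/\epsilon)$ is large. The dependence on $\kappa$ remains polynomial, so the question raised in [4] of a bound polynomial in $\log\kappa$ is not settled here. We have not tested the algorithm numerically.

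Three further questions arise. The first is whether the factor $n^2$ is necessary for methods that follow the central path when $\chi^*$ is bounded. The second is whether part 2 of Theorem 5.8 holds with a constant number of correctors. The third is whether the long step can be carried out in rational arithmetic with numbers of controlled size, as was done for LP in [1].
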